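\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathfrak{W}}

\begin{document}
\title{Classical-Quantum Arbitrarily Varying Wiretap Channel:\\
A Short Proof of the Ahlswede Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Ahlswede dichotomy of Boche, Cai, Deppe, and N\"otzel. It concerns arbitrarily varying classical-quantum wiretap channels with finitely many inputs and states and finite-dimensional outputs, under average error and strong secrecy. The deterministic secrecy capacity is zero if the legal channel is symmetrizable. Otherwise it equals the randomness-assisted secrecy capacity. In both cases the common randomness-assisted and randomness-assisted secrecy capacities coincide.
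The hard step is to communicate at all over a non-symmetrizable channel, and the known proof takes this step from the Csisz\'ar--Narayan theorem. We prove it directly. A separating hyperplane yields an antisymmetric score, and the receiver decodes to the codeword that outscores each of its rivals. No types, typical sequences, or coding theorems enter the proof of the dichotomy. We also recover the same authors' results on correlation assistance and super-activation.
\end{abstract}

\tableofcontents

\section{Introduction}\label{intro}

A communication link can be attacked actively, by a jammer who changes its noise, and passively, by an eavesdropper who reads a second output. The arbitrarily varying classical-quantum wiretap channel models both attacks when the inputs are classical and the outputs are quantum systems. A basic question is how much the legal parties lose if they share no randomness.

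Arbitrarily varying channels go back to Blackwell, Breiman, and Thomasian \cite{BBT}. Ahlswede \cite{Ahl78} proved that their deterministic capacity under average error is either zero or equal to the randomness-assisted capacity. His elimination technique reduces a random code to polynomially many codes and announces the chosen one in a short prefix. Ericson \cite{Eri} showed that a symmetrizable channel has capacity zero, and Csisz\'ar and Narayan \cite{CN} showed that every other channel has positive capacity. Ahlswede and Blinovsky \cite{AB} extended these results to classical-quantum channels. They obtained positivity by a reduction to \cite{CN}.

The wiretap channel is due to Wyner \cite{Wyn}, and its classical-quantum version was solved in \cite{CWY,Dev}. Elimination was applied to classical wiretap channels in \cite{BBS} and to classical-quantum ones in \cite{BC}. Boche, Cai, Deppe, and N\"otzel \cite{BCDN} then established the dichotomy that is the subject of this paper. In \cite{BCDN2} they treated a more restrictive code concept, in which the prefix must be secret too. We work with the code concept of \cite{BCDN}.

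The difficulty of the dichotomy lies in the existence of the prefix. For this, \cite{BCDN} cites \cite{AB}, and hence rests on \cite{CN}. The recent accounts \cite{BCCG,CDS} also refer to \cite{CN} for the positivity criterion. The proof in \cite{CN} has four parts:
\begin{itemize}
\item a codebook that satisfies several counting estimates for every joint type;
\item a decoder that searches for a state sequence explaining the output, and tests conditional mutual informations against rival codewords;
\item a separate proof that this decoder is unambiguous;
\item an error analysis, type by type.
\end{itemize}
That machinery also achieves capacity and handles constraints. A prefix needs neither.

We replace it by one single-letter inequality, which is the dual form of non-symmetrizability (Lemma \ref{score}). The inequality provides an additive, antisymmetric score for comparing two codewords. Antisymmetry makes the decoder unambiguous, and additivity makes the error bound a product. The codebook then comes from the same sampling estimate that elimination needs anyway (Lemma \ref{index}). The only result of information theory that our proof of the dichotomy quotes is the data processing inequality.

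The contribution of this paper is this route to positivity, which we have not found in the literature. The other ingredients are known, and we prove them so that the whole argument can be checked in one place. Elimination and the two-part code are from \cite{Ahl78}, their secrecy analysis follows \cite{BBS,BCDN}, and the converse is from \cite{Eri}. Reducing to a classical channel by a measurement is the approach of \cite{AB}. The sampling estimate, and the device of treating earlier and later codewords separately, appear in \cite{CN}. Comparing a candidate with each rival is an old idea, both in coding \cite{Ahl80,CN} and in robust estimation \cite{Bir}.

Section \ref{defs} fixes the model. Section \ref{dich} contains the complete proof of the dichotomy. Sections \ref{corr} and \ref{appl} treat correlation assistance and super-activation, and are not needed for that proof. Section \ref{concl} concludes.

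\section{Communication Scenario and Resources}\label{defs}

\subsection{Basic Definitions}

Throughout, $\A$ is a finite input alphabet, $\theta$ is a set of $T<\infty$ channel states, and $H,H'$ are finite-dimensional Hilbert spaces. We write $P(\A)$ for the distributions on $\A$ and $\mathcal S(H)$ for the density operators on $H$. Logarithms are to base $2$. A \emph{measurement} is a finite family of positive semi-definite operators that sum to the identity.

The Holevo quantity of equiprobable states $\rho_1,\dots,\rho_J$ is
\[
\chi(\rho_1,\dots,\rho_J)=S\Bigl(\frac1J\sum_j\rho_j\Bigr)-\frac1J\sum_jS(\rho_j),
\]
where $S$ is the von Neumann entropy. It lies between $0$ and the logarithm of the dimension. The data processing inequality says that it does not increase when one quantum channel is applied to all the $\rho_j$ (see \cite{Wil}).

\begin{definition}
An \emph{arbitrarily varying classical-quantum wiretap channel} is a family $\W=\{(W_t,V_t):t\in\theta\}$ of maps $W_t:\A\to\mathcal S(H)$ and $V_t:\A\to\mathcal S(H')$. On input $a^n\in\A^n$ and state sequence $t^n\in\theta^n$, the legal receiver obtains $W_{t^n}(a^n)=\bigotimes_iW_{t_i}(a_i)$ and the eavesdropper obtains $V_{t^n}(a^n)=\bigotimes_iV_{t_i}(a_i)$. Both maps are extended linearly to $P(\A^n)$.
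\end{definition}

\begin{definition}
The family $\{W_t\}$ is \emph{symmetrizable} if there are distributions $\tau(\cdot|a)\in P(\theta)$, $a\in\A$, with
\begin{equation}\label{symm}
\sum_t\tau(t|a')W_t(a)=\sum_t\tau(t|a)W_t(a')\qquad\text{for all }a,a'\in\A .
\end{equation}
\end{definition}

\subsection{Codes and Resources}

\begin{definition}
An $(n,J)$ \emph{deterministic code} $\C$ consists of distributions $E(\cdot|j)\in P(\A^n)$, $j=1,\dots,J$, and a measurement $\{D_j\}_{j=1}^J$ on $H^{\otimes n}$. Its average error and its leakage are
\begin{align*}
P_e(\C,t^n)&=1-\frac1J\sum_j\tr\bigl(W_{t^n}(E(\cdot|j))D_j\bigr),\\
L(\C,t^n)&=\chi\bigl(V_{t^n}(E(\cdot|1)),\dots,V_{t^n}(E(\cdot|J))\bigr).
\end{align*}
The sender may thus randomize privately. If each $E(\cdot|j)$ is concentrated on one codeword, the code has a \emph{deterministic encoder}.
\end{definition}

\begin{definition}
An $(n,J)$ \emph{randomness-assisted code} is a family of $(n,J)$ deterministic codes $\C^\gamma$ with a random index $\gamma$, such that $P_e(\C^\gamma,t^n)$ and $L(\C^\gamma,t^n)$ are measurable in $\gamma$. There are two special cases.
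\begin{itemize}
\item The code is \emph{common randomness-assisted} if $\gamma$ is uniform on a finite set.
\item Let $(X,Y)$ have distribution $p$ on a finite set $\mathbf X\times\mathbf Y$. The code is \emph{$(X,Y)$-correlation-assisted} if $\gamma=(x^n,y^n)$ has distribution $p^n$, the encoder depends only on $x^n$, and the decoder depends only on $y^n$.
\end{itemize}
\end{definition}

\begin{definition}
A rate $R\ge0$ is \emph{achievable} with a class of codes if, for every $\delta>0$ and all sufficiently large $n$, the class contains an $(n,J)$ code with
\begin{equation}\label{ach}
\frac{\log J}{n}>R-\delta,\qquad
\max_{t^n}\mathbb E_\gamma P_e(\C^\gamma,t^n)<\delta,\qquad
\max_{t^n}\mathbb E_\gamma L(\C^\gamma,t^n)<\delta .
\end{equation}
For deterministic codes the expectations are omitted. The supremum of the achievable rates is denoted by $C_s(\W)$ for deterministic codes, and by $C_s(\W;r)$, $C_s(\W;cr)$, and $C_s(\W;corr(X,Y))$ for the three assisted classes, in the order above.
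\end{definition}

These are the definitions of \cite{BCDN}, with the three tolerances used there replaced by their minimum. The eavesdropper may know $\gamma$, but the jammer's choice cannot depend on it. All four capacities lie between $0$ and $C_s(\W;r)$, because each class consists of randomness-assisted codes.

\section{Ahlswede Dichotomy for Arbitrarily Varying Classical-Quantum Wiretap Channels}\label{dich}

\begin{theorem}[{\cite[Theorem 3.1]{BCDN}}]\label{main}
Let $\W=\{(W_t,V_t):t\in\theta\}$ be an arbitrarily varying classical-quantum wiretap channel, with $\A$ and $\theta$ finite and $H,H'$ finite-dimensional.
\begin{enumerate}
\item
\begin{enumerate}
\item If $\{W_t\}$ is not symmetrizable, then $C_s(\W)=C_s(\W;r)$.
\item If $\{W_t\}$ is symmetrizable, then $C_s(\W)=0$.
\end{enumerate}
\item $C_s(\W;cr)=C_s(\W;r)$.
\end{enumerate}
\end{theorem}

We prove part 2 first, then 1(a), then 1(b). Both direct parts use the following standard estimate.

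\begin{lemma}\label{sample}
Let $\delta>0$, and let $\omega_1,\dots,\omega_N$ be random variables. Let $Z_k\in[0,1]$ be a function of $\omega_1,\dots,\omega_k$ with $\mathbb E[Z_k\mid\omega_1,\dots,\omega_{k-1}]\le\delta$. Then
\[
\Pr\Bigl\{\frac1N\sum_kZ_k\ge3\delta\Bigr\}\le e^{-\delta N}.
\]
\end{lemma}

\begin{proof}
Since $2^z\le1+z$ on $[0,1]$, successive conditioning gives $\mathbb E\,2^{\sum_kZ_k}\le(1+\delta)^N\le e^{\delta N}$. By Markov's inequality the probability is at most $(e/8)^{\delta N}$, and $e^2<8$.
\end{proof}

\subsection{Proof of Theorem \ref{main}, Part 2}

Let $R$ be achievable with randomness assistance and fix $\delta>0$. For large $n$, take a code satisfying \eqref{ach}, and draw $N=n^3$ independent samples $\C^1,\dots,\C^N$ from it. Put $M=1+n\log\dim H'$. For fixed $t^n$, the variables
\[
Z_k=\bigl(P_e(\C^k,t^n)+L(\C^k,t^n)\bigr)/M
\]
are independent, lie in $[0,1]$, and have mean at most $2\delta/M$. By Lemma \ref{sample} and a union bound over $t^n$,
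\begin{equation}\label{elim}
\frac1N\sum_{k=1}^N\bigl(P_e(\C^k,t^n)+L(\C^k,t^n)\bigr)<6\delta\qquad\text{for all }t^n\in\theta^n,
\end{equation}
except with probability at most $T^ne^{-2\delta n^3/M}$. This tends to $0$, so for all large $n$ there are codes $\C^1,\dots,\C^N$ of rate above $R-\delta$ satisfying \eqref{elim}. They form a common randomness-assisted code. As $\delta$ was arbitrary, $C_s(\W;cr)\ge R$. \qed

\subsection{Proof of Theorem \ref{main}, Part 1(a)}

We have to tell the receiver which of the $n^3$ codes in \eqref{elim} is in use, with $o(n)$ channel uses.

\subsubsection{Non-symmetrizability gives an antisymmetric score}

Fix a measurement $\{\Pi_b\}_{b\in\B}$ on $H$ whose elements span the Hermitian operators. To get one, take finitely many positive semi-definite operators that span, scale them so that their sum is at most the identity, and add the remainder. Put
\[
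w_t(b|a)=\tr\bigl(W_t(a)\Pi_b\bigr).
\]

\begin{lemma}\label{score}
If $\{W_t\}$ is not symmetrizable, there are $\beta\in(0,1)$ and $g:\A\times\A\times\B\to\mathbb R$ such that $g(a,a',b)=-g(a',a,b)$ and
\begin{equation}\label{key}
\frac1{|\A|}\sum_{a,b}w_t(b|a)\,e^{-g(a,a',b)}\le\beta\qquad\text{for all }a'\in\A,\ t\in\theta .
\end{equation}
\end{lemma}

\begin{proof}
For $\sigma\in P(\A\times\theta)$ define
\[
f_\sigma(a,a',b)=\sum_t\sigma(a',t)\,w_t(b|a)-\sum_t\sigma(a,t)\,w_t(b|a').
\]
These functions are antisymmetric in $(a,a')$ and form a compact convex set.

The set does not contain $0$. Suppose that $f_\sigma=0$. Summing over $b$ shows that $\sum_t\sigma(a,t)$ does not depend on $a$, so each $\tau(\cdot|a)=|\A|\,\sigma(a,\cdot)$ is a distribution. Since the $\Pi_b$ span, $f_\sigma=0$ then gives \eqref{symm}, contrary to the hypothesis.

Let $f$ be the element of the set with least Euclidean norm. By convexity, $\langle f,f_\sigma\rangle\ge\|f\|^2>0$ for every $\sigma$. For the point mass $\sigma$ at $(a',t)$, the antisymmetry of $f$ turns this into
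\[
2\sum_{a,b}w_t(b|a)\,f(a,a',b)>0 .
\]
So with $g=\lambda f$, the left side of \eqref{key} equals $1$ at $\lambda=0$ and has negative derivative there. There are finitely many pairs $(a',t)$, so a small $\lambda>0$ works for all of them.
\end{proof}

\subsubsection{The legal receiver can decode the index}

\begin{lemma}\label{index}
Let $\{W_t\}$ be non-symmetrizable, let $\beta$ be as in Lemma \ref{score}, and let $\delta>0$. If the positive integers $m,N$ satisfy
\begin{equation}\label{cond}
N\beta^m\le\delta\qquad\text{and}\qquad 2T^me^{-\delta N}<1,
\end{equation}
then there is an $(m,N)$ code $\mathcal P$ with deterministic encoder such that $P_e(\mathcal P,s)<6\delta$ for all $s\in\theta^m$.
\end{lemma}

\begin{proof}
The receiver measures each output with $\{\Pi_b\}$ and obtains $b_1,\dots,b_m$. For $u,u'\in\A^m$, say that $u$ \emph{beats} $u'$ if
\[
\sum_{i=1}^m g(u_i,u_i',b_i)>0 .
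\]
By antisymmetry, two words never beat each other. Given codewords $c^1,\dots,c^N$, there is therefore at most one $k$ such that $c^k$ beats $c^l$ for every $l\ne k$. The receiver outputs this $k$, or $1$ if there is none. This procedure is a measurement on $H^{\otimes m}$.

Let $q_s(u,u')$ be the probability that $u$ fails to beat $u'$ when $u$ is sent under the state sequence $s$. Let $U$ be uniform on $\A^m$. The indicator of $\{x\le0\}$ is at most $e^{-x}$, and the pairs $(U_i,b_i)$ are independent. Hence, for \emph{every} fixed $u'$ and $s$, \eqref{key} gives
\begin{equation}\label{pair}
\mathbb E\,q_s(U,u')\le\prod_{i=1}^m\Bigl(\frac1{|\A|}\sum_{a,b}w_{s_i}(b|a)\,e^{-g(a,u_i',b)}\Bigr)\le\beta^m .
\end{equation}

Now draw $c^1,\dots,c^N$ independently and uniformly, and fix $s$. By the union bound, the error probability of message $k$ is at most $Z_k^-+Z_k^+$, where
\[
Z_k^-=\min\Bigl\{1,\sum_{l<k}q_s(c^k,c^l)\Bigr\},\qquad
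Z_k^+=\min\Bigl\{1,\sum_{l>k}q_s(c^k,c^l)\Bigr\}.
\]
By \eqref{pair}, $\mathbb E[Z_k^-\mid c^1,\dots,c^{k-1}]\le N\beta^m\le\delta$. So Lemma \ref{sample} applies to the $Z_k^-$. It applies to the $Z_k^+$ in the same way, with the codewords listed in reverse order. Each of the two averages over $k$ is thus below $3\delta$, except with probability at most $e^{-\delta N}$. Since $2T^me^{-\delta N}<1$, some choice of codewords makes both averages smaller than $3\delta$ for all $s$ at once.
\end{proof}

\subsubsection{The two-part code is reliable and secure}

Let $\mathcal P$ be any $(m,N)$ code with codewords $c^k$ and decoder $\{F_k\}$. Let $\C^k=(E^k,\{D_j^k\})$, $k=1,\dots,N$, be $(n,J)$ codes. Define an $(m+n,J)$ deterministic code $\C$ as follows. To send $j$, the sender draws $k$ uniformly and transmits $c^k$, followed by a word drawn from $E^k(\cdot|j)$. The decoder is $D_j=\sum_kF_k\otimes D_j^k$. We claim that, for all $s\in\theta^m$ and $t^n\in\theta^n$,
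\begin{align}
P_e(\C,(s,t^n))&\le P_e(\mathcal P,s)+\frac1N\sum_kP_e(\C^k,t^n),\label{err}\\
L(\C,(s,t^n))&\le\frac1N\sum_kL(\C^k,t^n).\label{leak}
\end{align}

Inequality \eqref{err} is a union bound: an error requires that $k$ be decoded wrongly, or that the decoder of the correct code $\C^k$ fail.

For \eqref{leak}, hand the index $k$ to the eavesdropper. For message $j$ the resulting state is
\[
\rho_j=\frac1N\sum_k|k\rangle\langle k|\otimes V_{t^n}(E^k(\cdot|j)).
\]
These states are block diagonal with the same block weights, so $\chi(\rho_1,\dots,\rho_J)$ equals the right side of \eqref{leak}. The channel that reads $k$ and replaces it by $V_s(c^k)$ maps $\rho_j$ to the eavesdropper's actual state. Data processing gives \eqref{leak}.

Now let $R$ be achievable with randomness assistance, and fix $\delta>0$. For a given block length $\ell$, put
\begin{equation}\label{param}
m=\lceil\sqrt\ell\,\rceil,\qquad n=\ell-m,\qquad N=n^3 .
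\end{equation}
For all large $\ell$, the codes of \eqref{elim} exist and \eqref{cond} holds. Take $\mathcal P$ from Lemma \ref{index}. By \eqref{err} and \eqref{leak}, the two-part code of length $\ell$ has error below $12\delta$ and leakage below $6\delta$ for every state sequence. Its rate exceeds $\frac n\ell(R-\delta)$, and $n/\ell\to1$. As $\delta$ was arbitrary, $C_s(\W)\ge R$. \qed

\subsection{Proof of Theorem \ref{main}, Part 1(b)}

Let $\tau$ satisfy \eqref{symm}, and let $\C$ be an $(n,J)$ deterministic code with $J\ge2$. The jammer picks a uniform message $k$, draws $u'$ from $E(\cdot|k)$, and then draws the states $t_i$ independently from $\tau(\cdot|u_i')$. Given $k$ and the sender's message $j$, the receiver's state is
\[
\rho_{jk}=\sum_{u,u'\in\A^n}E(u|j)E(u'|k)\bigotimes_{i=1}^n\sum_t\tau(t|u_i')W_t(u_i).
\]
By \eqref{symm}, $\rho_{jk}=\rho_{kj}$. Hence $\tr(\rho_{jk}D_j)+\tr(\rho_{kj}D_k)\le1$ for $j\ne k$, and the probability of correct decoding is
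\[
\frac1{J^2}\sum_{j,k}\tr(\rho_{jk}D_j)\le\frac1{J^2}\Bigl(J+\binom J2\Bigr)\le\frac34 .
\]
So $P_e(\C,t^n)\ge1/4$ for some $t^n$, and no positive rate is achievable. This completes the proof of Theorem \ref{main}. \qed

\section{Correlation Assistance}\label{corr}

The same lemmas show that any correlation is as useful as shared randomness. The auxiliary channel in the proof is that of Ahlswede and Cai \cite{AC}, in the form used in \cite{BN,BCDN}.

\begin{theorem}[{\cite[Theorem 4.1]{BCDN}}]\label{corrthm}
Let $\W$ be as in Theorem \ref{main}, and let $X,Y$ take finitely many values, with $I(X;Y)>0$. Then $C_s(\W;corr(X,Y))=C_s(\W;r)$.
\end{theorem}

\begin{proof}
Consider the channel whose inputs are the maps $\varphi:\mathbf X\to\A$, given by
\[
\widetilde W_t(\varphi)=\sum_{x,y}p(x,y)\,|y\rangle\langle y|\otimes W_t(\varphi(x)).
\]

\emph{Case 1: $\{\widetilde W_t\}$ is not symmetrizable.} Let $R$ be achievable with randomness assistance, fix $\delta>0$, and choose $m,n,N$ as in \eqref{param}. For large $\ell$, Lemma \ref{index} gives a code for $\{\widetilde W_t\}$ with codewords $(\varphi_1^k,\dots,\varphi_m^k)$, decoder $\{F_k\}$, and error below $6\delta$.

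Each value $(x^m,y^m)$ of the source now defines an $(m,N)$ code for $\{W_t\}$. Its codewords are $(\varphi_1^k(x_1),\dots,\varphi_m^k(x_m))$, and its decoder is $\{\langle y^m|F_k|y^m\rangle\}$. For every $s$, its error averaged over the source equals the error of the code for $\{\widetilde W_t\}$. Use it as the prefix for the codes of \eqref{elim}. The encoder depends only on $x^m$ and the decoder only on $y^m$. Averaging \eqref{err} and \eqref{leak} over the source shows, as before, that $R$ is achievable with correlation assistance.

\emph{Case 2: $\{\widetilde W_t\}$ is symmetrized by some $\tau$.} Let $\varphi_0$ be a constant map with value $a_0$, and put $\overline W=\sum_t\tau(t|\varphi_0)W_t$. The $y$-block of \eqref{symm} for the pair $\varphi,\varphi_0$ reads
\[
\sum_xp(x|y)\,\overline W(\varphi(x))=\sum_t\tau(t|\varphi)W_t(a_0)\qquad\text{whenever }p(y)>0.
\]
The right side does not depend on $y$. Since $I(X;Y)>0$, there are $x_0,y,y'$ with $p(y),p(y')>0$ and $p(x_0|y)\ne p(x_0|y')$. Let $\varphi$ equal $a$ at $x_0$ and $a'$ elsewhere. Subtracting the equations for $y$ and $y'$ gives $\overline W(a)=\overline W(a')$, for arbitrary $a,a'$. A jammer who draws the states independently from $\tau(\cdot|\varphi_0)$ therefore makes the receiver's state independent of the input. Every code then succeeds with probability $1/J$, so both capacities are zero.
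\end{proof}

\section{Applications and Further Notes}\label{appl}

\subsection{Positivity Without Secrecy}

For fixed $\delta$ and large $m$, the choice $N=\lfloor\delta\beta^{-m}\rfloor$ satisfies \eqref{cond}. Lemma \ref{index} thus shows that a non-symmetrizable channel has capacity at least $\log(1/\beta)>0$ under average error, with deterministic encoders. This is the positivity statement of \cite{AB} and, for commuting outputs, of \cite{CN}, in the finite unconstrained setting. We do not claim that this rate is optimal.

\subsection{Super-Activation}

The following variant of the example in \cite{BCDN} shows that two channels with zero deterministic secrecy capacity can have a positive one when used together. The mechanism was found for classical channels in \cite{BS}.

\begin{example}
Let $\A=\theta=\{0,1\}$. The first channel has $W_t(a)=|a+t\rangle\langle a+t|$ on $\mathbb C^3$, and its eavesdropper receives a fixed state. It is symmetrized by choosing $t=a$, so its deterministic secrecy capacity is zero.

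The second channel has $W_t'(a)=V_t'(a)=|a\rangle\langle a|$. Both receivers see the same state, so Fano's inequality and the Holevo bound \cite{Wil} give $(1-P_e)\log J\le1+L$. Its secrecy capacity is zero as well.

To send a bit $v$ over the product, draw a fresh uniform bit $r$. Put $a=v\oplus r$ into the first channel and $r$ into the second. The first output reveals $a$ unless $a\ne t$, which has probability $1/2$ whatever $v$ and $t$ are. For every state sequence, the legal parties thus have a memoryless binary erasure channel with erasure probability $1/2$, whose capacity is $1/2$. The eavesdropper sees only the bits $r$. So the product has deterministic secrecy capacity at least $1/2$.

If the bits $r$ are shared in advance, the same scheme gives $C_s(\W;r)\ge1/2$ for the first channel alone. Hence the deterministic and randomness-assisted secrecy capacities can differ.
\end{example}

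\section{Conclusion}\label{concl}

For finite input and state sets and finite-dimensional outputs, the Ahlswede dichotomy for classical-quantum wiretap channels follows from a separating hyperplane, one sampling estimate used twice, data processing, and Ericson's attack. Non-symmetrizability enters only through \eqref{key}. That inequality holds for every rival letter and every state, so it remains valid when the jammer imitates a rival codeword. This uniformity is what removes the need for joint types.

\end{document}
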